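\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CTE}{\mathrm{CTE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rmd}{\,\mathrm{d}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{remark}{Remark}
\newtheorem{Example}{Example}

\begin{document}
\begin{frontmatter}

\title{Minimax estimation of risk measures built on the level sets\\ of a distribution function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\X$ be a random vector of $\R^d_+$, $d\ge2$, with unknown continuous distribution function $F$, and let $Y$ be one of its coordinates. We find the minimax rates for the multivariate Value-at-Risk $\E[Y\mid F(\X)=c]$ and Conditional Tail Expectation $\E[Y\mid F(\X)\ge c]$. We assume bounds on second moments and that, near the levels of interest, $F(\X)$ has a density bounded above and below and the Value-at-Risk is $\beta$-H\"older in $c$. At a given level, the rate for the Value-at-Risk is $n^{-\beta/(2\beta+2)}$, with constants free of $d$. This is slower than the rate $n^{-\beta/(2\beta+1)}$ available when the values $F(\X_i)$ are observed. If in addition $\X$ has a $\sigma$-H\"older density on the unit cube, bounded away from zero, with $\sigma\le\beta$, the rate becomes $n^{-\beta/(2\beta+2-2\min(\sigma,1/2))}$. Estimating the level sets thus costs nothing in rate exactly when $\sigma\ge1/2$. Without this additional assumption, and uniformly over an interval of levels, the minimax rates of both risk measures depend on the dimension exactly through $\min(d,\log n)$. Plug-in estimators attain all these rates, with no truncation of the level sets.
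\end{abstract}

\begin{keyword}
Level sets, multivariate Value-at-Risk, Conditional Tail Expectation, plug-in estimation, minimax rates.
\end{keyword}
\end{frontmatter}

\section*{Introduction}

We study how accurately one can estimate the risk measures defined through the level sets
$$L(c)=\{x\in\R^d_+:F(x)\ge c\},\qquad c\in(0,1),$$
of the distribution function $F$ of a vector of losses $\X$. These sets serve as multivariate quantiles (Embrechts and Puccetti, 2006). Cousin and Di Bernardino (2013, 2014) derive from them, for each coordinate $Y$ of $\X$, the lower-orthant Value-at-Risk and Conditional Tail Expectation
$$V(c)=\E[Y\mid F(\X)=c],\qquad \CTE(c)=\E[Y\mid \X\in L(c)].$$

The second quantity motivated the plug-in estimator $L_n(c)=\{F_n\ge c\}$ of Di Bernardino \emph{et al.} (2013), which Di Bernardino and Lalo\"e (2012) extended from the plane to $\R^d_+$. Both papers cut the level sets down to a cube $[0,T_n]^d$. The latter bounds the volume of the symmetric difference by a quantity that grows exponentially with $d$, and interprets this as a curse of dimensionality. Two questions follow for the risk measures. How much accuracy is lost because the level sets are unknown? How does this loss depend on $d$?\\

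For the $\CTE$ and a fixed law, Di Bernardino and Prieur (2014) prove a central limit theorem at rate $n^{-1/2}$. They build on the study of Kendall's process by Barbe \emph{et al.} (1996), where the conditional law of $\X$ given $F(\X)=t$ is assumed continuous in $t$. For $V$, there are explicit formulas under Archimedean copulas (Cousin and Di Bernardino, 2013; Y\'eo \emph{et al.}, 2026), but we know of no minimax result.

Since $V$ is a regression function of one real variable, one may expect the rate $n^{-\beta/(2\beta+1)}$ of Stone (1980) when $V$ is $\beta$-H\"older. The covariate $F(\X)$ is not observed, but it can be estimated at the faster rate $n^{-1/2}$. Estimated covariates are known to add a term to the expansion of kernel estimators (Mammen \emph{et al.}, 2012; Hahn and Ridder, 2013). The issue is whether this term can dominate and, if so, whether another estimator can avoid it.\\

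We show that it can dominate and cannot be avoided. Under the moment and non-degeneracy conditions of Section~\ref{notation}, the minimax rate for $V(c)$ is $n^{-\beta/(2\beta+2)}$ for every $d\ge2$. This is the rate of a regression on two variables: ignorance of the level sets costs one dimension, whatever $d$ is. We also obtain the intermediate rates, which are governed by a quantitative form of the continuity assumption of Barbe \emph{et al.} (Theorem~\ref{main}). For positive H\"older densities on the cube, Stone's rate is recovered exactly when the density has at least half a derivative (Theorem~\ref{densities}). The slower rates already occur arbitrarily close to the uniform density. To prove this, we construct distribution functions for which the joint law of $F(\X)$ and of $d-1$ coordinates is prescribed.\\

Our second objective is the dependence on $d$. Under the same conditions, the minimax risks at a given level have an order free of $d$. Over an interval of levels they grow as a power of $\min(d,\log n)$ (Theorem~\ref{uniform}).\\

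Section~\ref{notation} gives the assumptions and the estimators. Sections~\ref{onelevel} and~\ref{alllevels} treat one level and an interval of levels. Section~\ref{scale} concerns changes of scale. All proofs are in Section~\ref{proofs}.

\section{Notation and preliminaries}\label{notation}

Let $\X$ have law $P$ on $\R^d_+$ and continuous distribution function $F$. Let $Y$ be its first coordinate and $Z=F(\X)$. Inequalities and minima between vectors are componentwise, and $\one=(1,\dots,1)$.

We fix compact intervals $I,J\subset(0,1)$, with $I$ of positive length and contained in the interior of $J$, and a level $c\in I$. We call $r>0$ the distance from $I$ to $\R\setminus J$. For $\beta>0$, the norm $\|g\|_\beta$ is the sum of the sup norms of the derivatives of $g$ up to order $\ell=\lceil\beta\rceil-1$ and of the $(\beta-\ell)$-H\"older constants of those of order $\ell$. The norm $\|g\|_0$ is the sup norm.\\

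We suppose that $Z$ has a density $k$ on $J$, and call \emph{layers} the measures $\nu_t=k(t)P(\,\cdot\mid Z=t)$. Thus, for measurable $g\ge0$,
\begin{equation}\label{layers}
\E\big[g(\X,Z)1_{\{Z\in J\}}\big]=\int_J\int g(x,t)\,\nu_t(\mathrm{d}x)\rmd t,\qquad V(t)=\frac1{k(t)}\int x_1\,\nu_t(\mathrm{d}x).
\end{equation}
The letter $w$ always denotes one of the two functions $x\mapsto1$ and $x\mapsto x_1$. To compare layers we use the pseudo-distance
$$\varrho(x,x')=\big(F(x)+F(x')-2F(x\wedge x')\big)^{1/2},$$
which is the $L^2(P)$ distance between the indicators of the orthants below $x$ and $x'$. Let $\mathcal B$ be the set of functions $g$ such that $|g|\le1$ and $|g(x)-g(x')|\le\varrho(x,x')$.\\

Given $M\ge1$, $\beta>0$ and $s\in[0,1/2]$, we denote by $\mathcal P_d(\beta,s)$ the set of laws for which some version of the layers satisfies the following assumptions, for all $t,t'\in J$.
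\begin{itemize}
\item[\textbf{A1}] $\E Y^2\le M$, $\ 1/M\le k(t)\le M$ and $\int x_1^2\,\nu_t(\mathrm{d}x)\le M$.
\item[\textbf{A2}] $\|V\|_\beta\le M$ on $J$.
\item[\textbf{A3}] $\big|\int wg\rmd\nu_t-\int wg\rmd\nu_{t'}\big|\le2M|t-t'|^s$ for both $w$ and all $g\in\mathcal B$.
\end{itemize}
Assumption \textbf{A1} gives $\int w\rmd\nu_t\le M$, so \textbf{A3} is no restriction when $s=0$. We then write $\mathcal P_d(\beta)$. The laws of this class need not have a density or a bounded support. The next result gives a sufficient condition for the three assumptions.

\begin{Proposition}\label{smooth}
Let $d\ge2$, $\sigma\ge0$ and $R\ge1$. Let $P$ be a law on $[0,1]^d$ with a continuous density $f$ such that $f\ge1/R$ and $\|f\|_\sigma\le R$. There is $M_1$, depending only on $d,\sigma,R,J$, such that \textbf{A1} and \textbf{A3} hold with $M=M_1$ and $s=\min(\sigma,1/2)$, and such that $\|k\|_\sigma\le M_1$ and $\|V\|_\sigma\le M_1$ on $J$.
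\end{Proposition}

We observe $2n$ independent copies $\X_1,\dots,\X_n,\X'_1,\dots,\X'_n$ of $\X$. The first $n$ give the empirical distribution function $F_n$ and the sets $L_n(t)=\{F_n\ge t\}$. The others are used for averaging. Put $\hat Z_i=F_n(\X_i')$ and
$$\Lambda_n^w(t)=\frac1n\sum_{i=1}^nw(\X'_i)1_{\{\X'_i\in L_n(t)\}},\qquad \CTE_n(t)=\frac{\Lambda_n^{x_1}(t)}{\max\{\Lambda_n^1(t),\,r/M\}}.$$

We estimate $V$ by a local polynomial fit on the $\hat Z_i$. Let $\kappa(\zeta)=(1-\zeta^2)_+$ and $U(\zeta)=(1,\zeta,\dots,\zeta^\ell)^\top$. For a level $t\in I$ and a bandwidth $h\le r/2$, set
$$T_n(w,\phi)=\frac1{nh}\sum_{i=1}^nw(\X'_i)\,\phi\Big(\frac{\hat Z_i-t}h\Big),\qquad\Gamma_n=T_n(1,\kappa UU^\top),\qquad\gamma_n=T_n(x_1,\kappa U).$$
The estimator $V_n(t)$ is the first coordinate of $\Gamma_n^{-1}\gamma_n$, projected on $[0,M]$. It is $0$ if $\Gamma_n$ is singular.\\

In the statements, infima run over all estimators based on the $2n$ observations. The relation $a\asymp b$ means that $C^{-1}b\le a\le Cb$ whenever $M\ge M_0$ and $n\ge n_0$. Here $M_0$ depends on $I,J,c$ and the smoothness exponents, while $C$ and $n_0$ also depend on $M$. \emph{None of them depends on $d$ unless we say so.} The condition $M\ge M_0$ is used only for lower bounds.

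\section{Minimax rates at a given level}\label{onelevel}

Our main result is the following.

\begin{Theorem}\label{main}
Let $\beta>0$ and $0\le s\le\min(\beta,1/2)$. For all $d\ge2$,
$$\inf_{\tilde V}\sup_{P\in\mathcal P_d(\beta,s)}\E\,|\tilde V-V(c)|\ \asymp\ n^{-\beta/(2\beta+2-2s)}.$$
The rate is attained by $V_n(c)$ with $h=n^{-1/(2\beta+2-2s)}$. In particular, the minimax rate on $\mathcal P_d(\beta)$ is $n^{-\beta/(2\beta+2)}$.
\end{Theorem}

The loss with respect to Stone's rate is not caused by singular laws, heavy tails or roughness of $k$. To make this precise, let $\mathcal D_d(\beta,\sigma)$ be the set of laws on $[0,1]^d$ that satisfy \textbf{A2} and have a continuous density $f$ with $f\ge1/M$ and $\|f\|_\sigma\le M$.

\begin{Theorem}\label{densities}
Let $d\ge2$, $\beta>0$, $0\le\sigma\le\beta$ and $s=\min(\sigma,1/2)$. With constants that may depend on $d$,
$$\inf_{\tilde V}\sup_{P\in\mathcal D_d(\beta,\sigma)}\E\,|\tilde V-V(c)|\ \asymp\ n^{-\beta/(2\beta+2-2s)},$$
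and the estimator of Theorem~\ref{main} attains this rate. For every $\varepsilon>0$, the lower bound remains true, with $C$ and $n_0$ depending on $\varepsilon$, on the subclass where $\|f-1\|_\sigma\le\varepsilon$ and $\|k\|_\beta\le M$.
\end{Theorem}

Taking $\beta=\sigma$ and using Proposition~\ref{smooth}, we get the rate when only the density is assumed smooth.

\begin{Corollary}
Let $d\ge2$ and $\sigma>0$. Over the densities on $[0,1]^d$ with $f\ge1/M$ and $\|f\|_\sigma\le M$, and with constants that may depend on $d$,
$$\inf_{\tilde V}\sup_f\E\,|\tilde V-V(c)|\ \asymp\ \begin{cases}n^{-\sigma/2}&\text{if }\sigma\le1/2,\\ n^{-\sigma/(2\sigma+1)}&\text{if }\sigma\ge1/2.\end{cases}$$
\end{Corollary}

\begin{Example}[The case $\beta=2$]
{\rm In every dimension $d\ge2$, the rate on $\mathcal D_d(2,\sigma)$ is $n^{-1/3}$ for $\sigma=0$, $n^{-4/11}$ for $\sigma=1/4$, and $n^{-2/5}$ for $1/2\le\sigma\le2$.}
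\end{Example}

\begin{remark}
{\rm The idea of the lower bound is as follows. Two distant parts of a layer can make contributions to $V$ that oscillate with amplitude $h^s$ at scale $h$ and cancel exactly. By moving a mass of order $n^{-1/2}$ far below the layer, one shifts the levels of the first part and not those of the second. The sample cannot reliably detect this. The cancellation is destroyed, and $V$ changes by about $h^{s-1}n^{-1/2}$. This is compatible with \textbf{A2} when it is of order $h^\beta$.}
\end{remark}

\section{Minimax rates over an interval of levels}\label{alllevels}

We now estimate the whole curves on $I$. The dimension then matters, but its effect stops growing at $d\approx\log n$.

\begin{Theorem}\label{uniform}
Let $\beta>0$ and $d_n=\min(d,\log n)$. For all $d\ge2$,
\begin{align}
\inf_{\tilde V}\sup_{P\in\mathcal P_d(\beta)}\E\sup_{t\in I}|\tilde V(t)-V(t)|&\asymp(d_n/n)^{\beta/(2\beta+2)},\label{u1}\\
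\inf_{\tilde C}\sup_{P\in\mathcal P_d(\beta)}\E\sup_{t\in I}|\tilde C(t)-\CTE(t)|&\asymp(d_n/n)^{1/2},\label{u2}\\
\inf_{\tilde C}\sup_{P\in\mathcal P_d(\beta)}\E\,|\tilde C-\CTE(c)|&\asymp n^{-1/2}.\label{u3}
\end{align}
The first rate is attained by $V_n$ with $h=(d_n/n)^{1/(2\beta+2)}$. The other two are attained by $\CTE_n$, for which \textbf{A1} alone suffices.
\end{Theorem}

\begin{remark}
{\rm For fixed $d$, the rate \eqref{u1} equals the rate at one level. The logarithmic factor usual in sup norm regression appears in full only when $d$ is of order $\log n$ or more. The theorem allows $d$ to be arbitrarily large compared with $n$.}
\end{remark}

\section{About changes of scale}\label{scale}

Di Bernardino and Lalo\"e (2012) examine how their bounds react to a change of units. Here, if coordinate $j$ is multiplied by $a_j>0$, then $Z$ and the $\hat Z_i$ do not change. The risk measures and their estimators (before projection on $[0,M]$) are multiplied by $a_1$.

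So far we have constrained only the coordinate being estimated. Scale invariance shows that smoothness of the whole vector-valued Value-at-Risk does not improve the rates.

\begin{Proposition}\label{vector}
Theorems~\ref{main} and~\ref{uniform} remain true on the subclasses where \textbf{A1}--\textbf{A3} hold with each of the $d$ coordinates in the role of $Y$.
\end{Proposition}

\section*{Conclusion}

On the classes considered, the plug-in method is rate optimal for both risk measures and needs no truncation. Estimating the level sets changes the exponent for the Value-at-Risk unless the layers are regular enough, while the dimension costs at most a logarithmic factor. We have not obtained sharp constants or a data-driven bandwidth, and the levels stay away from $0$ and $1$. The laws that force the factor $d_n$ in Theorem~\ref{uniform} have continuous distribution functions but no density.

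\section{Proofs}\label{proofs}

Constants $C$ may change from line to line. For lower bounds we use $\KL\le\chi^2$ and two standard facts (Tsybakov, 2009, Chapter 2).
\begin{itemize}
\item \emph{Two laws.} If the targets of two laws are at distance at least $\Delta$ and $2n\,\KL(P_1,P_0)\le K$, the minimax risk is at least $e^{-K}\Delta/8$.
\item \emph{Fano's lemma.} If the targets of $N\ge7$ laws $P_l$ are pairwise at distance at least $\Delta$, and $2n\,\KL(P_l,P_0)\le\frac14\log N$ for some $P_0$ and all $l$, the minimax risk is at least $\Delta/6$.
\end{itemize}

\subsection*{Proof of Proposition~\ref{smooth}}

On the cube, $F$ is $C^1$ and $\|\partial_iF\|_\sigma\le C$. Moreover $\partial_iF(x)\ge R^{-1}\prod_jx_j\ge F(x)/R^2$.

Let $\theta\ge0$ with $\sum_i\theta_i=1$. Along the ray $\lambda\mapsto\one-\lambda\theta$, the function $F$ decreases from $1$ to $0$. It takes the value $t\in J$ at a unique point $x_t(\theta)=\one-\lambda_t(\theta)\theta$, and $(1-t)/R\le\lambda_t(\theta)\le d$. We have $\mathrm{d}x=\lambda^{d-1}\rmd\lambda\rmd\theta$, with $\mathrm{d}\theta=\mathrm{d}\theta_1\cdots\mathrm{d}\theta_{d-1}$. Hence a version of the layers is given by
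\begin{equation}\label{rays}
\int g\rmd\nu_t=\int g(x_t(\theta))\,p_t(\theta)\rmd\theta,\qquad p_t(\theta)=\frac{f(x_t(\theta))\,\lambda_t(\theta)^{d-1}}{\langle\theta,\nabla F(x_t(\theta))\rangle}.
\end{equation}
The function $p_t$ is bounded above and away from zero. By the inverse function theorem, uniformly in $\theta$, the map $t\mapsto x_t(\theta)$ is Lipschitz, and both it and $t\mapsto p_t(\theta)$ have bounded norm $\|\cdot\|_\sigma$. This gives \textbf{A1} and the bounds on $k$ and $V$.

The points $x_t(\theta)$ and $x_{t'}(\theta)$ are ordered, so their $\varrho$-distance is $|t-t'|^{1/2}$. By \eqref{rays}, the left side of \textbf{A3} is at most $C(|t-t'|^{1/2}+|t-t'|^{\min(\sigma,1)})$. $\square$

\subsection*{Proof of the upper bounds in Theorems~\ref{main} and~\ref{densities}}

For a level $t\in I$, let $T(w,\phi)=h^{-1}\E[w(\X)\phi((Z-t)/h)]$. Define $\Gamma,\gamma$ from $T$ as $\Gamma_n,\gamma_n$ are defined from $T_n$, and put $\mathcal E=\|\Gamma_n-\Gamma\|+\|\gamma_n-\gamma\|$. We first check that
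\begin{equation}\label{reduction}
|V_n(t)-V(t)|\le C(h^\beta+\mathcal E).
\end{equation}
Since $k\ge1/M$, the eigenvalues of $\Gamma=\int(\kappa UU^\top)(\zeta)k(t+h\zeta)\rmd\zeta$ are at least a constant $\lambda_0>0$. By Taylor's formula, $V(t+h\zeta)=U(\zeta)^\top\vartheta+O(h^\beta)$ for $|\zeta|\le1$, where $\vartheta$ is bounded and has first coordinate $V(t)$. Thus $\|\gamma-\Gamma\vartheta\|\le Ch^\beta$. If $\mathcal E\le\lambda_0/2$, then \eqref{reduction} follows from $\Gamma_n^{-1}\gamma_n-\vartheta=\Gamma_n^{-1}(\gamma_n-\Gamma_n\vartheta)$. Otherwise it holds because the error is at most $M$.\\

We write $D=F_n-F$.

\begin{Lemma}\label{tilt}
Let $\xi$ be a measurable function with values in $\{-1,0,1\}$, and let $\bar\xi=n^{-1}\sum_i\xi(\X_i)-\E\xi(\X)$. For every $x$,
$$\E\,e^{\sqrt n|D(x)|}\le3,\qquad\E\big[\bar\xi^{\,2}e^{\sqrt n|D(x)|}\big]\le\frac{16}n\,\E\,\xi(\X)^2.$$
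\end{Lemma}

\noindent\emph{Proof.} Hoeffding's lemma gives $\E e^{\pm\sqrt nD(x)}\le e^{1/8}$. Weight the law of the sample by $e^{\pm\sqrt nD(x)}$ and normalize. The $\X_i$ remain independent, with a common law whose density with respect to $P$ lies in $[e^{-1/\sqrt n},e^{1/\sqrt n}]$.

Put $m=\E\xi(\X)^2=\E|\xi(\X)|\le1$. Under the new law, $\xi$ has variance at most $em$, and its mean has moved by at most $2m/\sqrt n$. So $\bar\xi^{\,2}$ has expectation at most $7m/n$. It remains to add the two signs. $\square$\\

The next lemma is the main estimate. Its proof does not linearize in $D$, which is why it holds down to $h=n^{-1/2}$.

\begin{Lemma}\label{key}
Assume \textbf{A1} and \textbf{A3}. Let $\phi$ be Lipschitz and supported in $[-1,1]$, and let $n^{-1/2}\le h\le r/2$. At level $c$,
$$\|T_n(w,\phi)-T(w,\phi)\|_{L^2}\le Ch^{s-1}n^{-1/2},$$
where $C$ depends only on $M,r,\phi$.
\end{Lemma}

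\noindent\emph{Proof.} Let $\bar T=h^{-1}\int w\,\phi((F_n-c)/h)\rmd P$ be the conditional expectation of $T_n$ given $F_n$. If $\phi((F_n(x)-c)/h)\ne0$, then $|F(x)-c|/h\le1+\sqrt n|D(x)|$. By Lemma~\ref{tilt}, this has probability at most $Ce^{-|F(x)-c|/h}$. Using \textbf{A1} and $s\le1/2$, we obtain
$$\E(T_n-\bar T)^2\le\frac C{nh^2}\int w^2e^{-|F-c|/h}\rmd P\le\frac{C(h+e^{-r/h})}{nh^2}\le\frac C{nh}\le\frac{Ch^{2s-2}}n.$$

To treat $\bar T-T$, define for $t\in\R$
$$\Psi_t(x)=\phi\Big(\frac{t+D(x)-c}h\Big)-\phi\Big(\frac{t-c}h\Big).$$
We have $|\Psi_t(x)|\le C|D(x)|/h$ and $|\Psi_t(x)-\Psi_t(x')|\le C|D(x)-D(x')|/h$. Also,
$$1_{\{\Psi_t(x)\ne0\}}\le\exp\big(1-|t-c|/h+\sqrt n|D(x)|\big),$$
and $\Psi_t(x)\ne\Psi_t(x')$ requires one of the two to be nonzero. Apply Lemma~\ref{tilt} to $\xi=1_{\{\cdot\le x\}}$ and to $\xi=1_{\{\cdot\le x\}}-1_{\{\cdot\le x'\}}$. This gives
\begin{equation}\label{psi}
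\|\Psi_t(x)\|_{L^2}\le A_t,\qquad\|\Psi_t(x)-\Psi_t(x')\|_{L^2}\le A_t\,\varrho(x,x'),\qquad A_t=\frac{Ce^{-|t-c|/(2h)}}{h\sqrt n}.
\end{equation}

For every $x$ and every sample, $\int_\R\Psi_t(x)\rmd t=0$. We may therefore subtract the fixed layer $\nu_c$ in \eqref{layers}:
\begin{align*}
h(\bar T-T)={}&\int_J\int w\Psi_t\rmd(\nu_t-\nu_c)\rmd t-\int_{\R\setminus J}\int w\Psi_t\rmd\nu_c\rmd t\\
&+\int_{\{F\notin J\}}w(x)\Psi_{F(x)}(x)\,P(\mathrm{d}x).
\end{align*}
By \eqref{psi}, the last two terms have $L^2$ norm at most $Ce^{-r/(2h)}/(h\sqrt n)\le Ch/\sqrt n$.

For the first term, let $G$ be a random variable with $\E G^2\le1$. By \eqref{psi}, the function $x\mapsto\E[G\Psi_t(x)]/A_t$ belongs to $\mathcal B$. Applying \textbf{A3} and taking the supremum over $G$, we bound the $L^2$ norm of this term by
$$\int_J2M|t-c|^sA_t\rmd t\le Ch^sn^{-1/2}.$$
Division by $h$ completes the proof. $\square$\\

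Take $h=n^{-1/(2\beta+2-2s)}$. Then $h\ge n^{-1/2}$, because $s\le\beta$, and $h^{s-1}n^{-1/2}=h^\beta$. Lemma~\ref{key}, applied to each entry of $\Gamma_n$ and $\gamma_n$, and \eqref{reduction} give the upper bound of Theorem~\ref{main}. That of Theorem~\ref{densities} follows by Proposition~\ref{smooth}. $\square$

\subsection*{Proof of the lower bounds in Theorems~\ref{main} and~\ref{densities}}

We first prove the bound of Theorem~\ref{densities}, so constants may depend on $d$. Write $x=(y,u)$ with $y\in[0,1]^{d-1}$, and let $\Pi(y)=\prod_iy_i$. The uniform law has distribution function $u\Pi(y)$. Under it, the first $d-1$ coordinates and $Z$ have joint density $1/\Pi(y)$ on $\{0<z<\Pi(y)\}$.

The following lemma adds a prescribed perturbation to this joint density. In the plane, it is classical to compute the law of $Z$ from a partial derivative of $F$ along a level curve (Genest and Rivest, 2001). We read this relation backwards, as an equation for $F$.

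\begin{Lemma}\label{volterra}
Let $s\in[0,1/2]$ and $b\in C_c^\infty(-1,1)$. Let $\chi$ be smooth, with compact support in $\{y\in(0,1)^{d-1}:\Pi(y)>c\}$. Put $B(z)=\eta h^{1+s}b((z-c)/h)$. For all small enough $\eta,h>0$, there is a distribution function $F$ with continuous density $f$ on $[0,1]^d$ such that:
\begin{enumerate}
\item[(i)] $\|f-1\|_s\le C\eta$, with $C$ independent of $\eta$ and $h$;
\item[(ii)] if $\Pi(y)>0$, then $F(y,\cdot)$ is $C^1$, $\partial_uF>0$ and $f=\big(1/\Pi+\chi B'(F)\big)\partial_uF$;
\item[(iii)] $F(y,u)=u\Pi(y)$ and $f(y,u)=1$ whenever $u$ is outside the compact set
$$\mathcal U=\{u:|u\Pi(y')-c|\le h\text{ for some }y'\in\operatorname{supp}\chi\}.$$
\end{enumerate}
If $d=2$, then $f$ is $C^\infty$.
\end{Lemma}

\noindent\emph{Proof.} The cube $Q=[c,1]^{d-1}$ contains the support of $\chi$. For each $u$, consider in $C(Q)$ the Volterra equation
\begin{equation}\label{vol}
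g(y,u)=\int_{[c\one,y]}\Big\{\frac{g(y',u)}{\Pi(y')}+\chi(y')B\big(u\Pi(y')+g(y',u)\big)\Big\}\rmd y'.
\end{equation}
The integrand is Lipschitz in $g$, uniformly in $\eta,h\le1$. So, for a large fixed $A$, the right side is a contraction of ratio $1/2$ for the norm $\sup_ye^{-A\sum y_i}|g(y)|$. It is also $C^1$ in $(u,g)$. Hence there is a unique solution, and it is $C^1$ in $u$.

Extend $g$ by zero outside $Q$, and set $F=u\Pi+g$. If $u\notin\mathcal U$, then $g(\cdot,u)=0$ by uniqueness. For small $h$ this covers $u=0$ and $u=1$. Write $\dot g=\partial_ug$ and define
$$f=1+\dot g/\Pi+\chi B'(F)(\Pi+\dot g),$$
where $\dot g/\Pi=0$ outside $Q$. By \eqref{vol}, $F(y,u)$ is the integral of $f$ over $[0,y]\times[0,u]$, and
\begin{equation}\label{linear}
\dot g(y,u)=\int_{[0,y]}(f-1)(y',u)\rmd y'=\int_{[0,y]\cap Q}\Big\{\Big(\frac1\Pi+\chi B'(F)\Big)\dot g+\chi B'(F)\Pi\Big\}\rmd y'.
\end{equation}
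We have $\|B'\|_s\le C\eta$. The contraction estimate applied to this linear equation gives $|\dot g|\le C\eta$, and then $|f-1|\le C\eta$. For small $\eta$, it follows that $f$ is a probability density and that (ii) and (iii) hold.

Since $f\le2$, the function $F$ is uniformly Lipschitz, so $\|\chi B'(F)\|_s\le C\eta$. By \eqref{linear}, $\dot g$ is $C\eta$-Lipschitz in $y$. The difference $\dot g(\cdot,u)-\dot g(\cdot,u')$ solves \eqref{linear} with the source term $\chi B'(F)\Pi$ replaced by
$$\chi\,\{B'(F(\cdot,u))-B'(F(\cdot,u'))\}\,(\Pi+\dot g(\cdot,u')).$$
It is therefore at most $C\eta|u-u'|^s$ in absolute value. This proves (i).

If $d=2$, then \eqref{vol} is an ordinary differential equation with smooth coefficients, and its solution vanishes near $y=c$. So $f$ is smooth. $\square$\\

Fix disjoint closed intervals $U_1,U_2\subset(c,1)$ of positive length. Choose smooth functions $\chi_j$, compactly supported in $\{y\in(0,1)^{d-1}:c/\Pi(y)\in\operatorname{int}U_j\}$, such that
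\begin{equation}\label{moments}
\int\chi_1=\int\chi_2=0,\qquad\int y_1\chi_1=1,\qquad\int y_1\chi_2=-1.
\end{equation}
Derivatives in $y_1$ of bump functions will do. Below, $\eta$ is a small constant depending on $\varepsilon$, and $h=n^{-1/(2\beta+2-2s)}$.\\

\emph{Case $\sigma=s\le1/2$.} Apply Lemma~\ref{volterra} with $\chi=\chi_1+\chi_2$ and with $b(\zeta)=\zeta^2/2$ on $[-1/2,1/2]$. Call the result $F^0$, with density $f^0$.

Let $W\in C_c^\infty(0,1)$ equal $W_1=1$ on $U_1$ and $W_2=0$ on $U_2$. Let $a=\frac12\min J$, and let $H$ be the distribution function of a smooth density $\alpha$ supported in $(0,a)^{d-1}$. With $\delta=\eta n^{-1/2}$, define
$$F^1(y,u)=F^0(y,u)+\delta H(y)W(u),\qquad\bar F(y,u)=u\Pi(y)+\delta H(y)W(u).$$
These are distribution functions, with densities $f^1=f^0+\delta\alpha W'$ and $1+\delta\alpha W'$. We have $\|f^1-1\|_s\le C\eta$ and $2n\,\KL(F^1,F^0)\le Cn\delta^2\le C$.

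We now compute the Value-at-Risk of $F^1$ exactly in terms of that of $\bar F$. Both distribution functions are at most $\Pi(y)$. So they take values in $J$ only when all $y_i>a$, and there $H=1$ and $\alpha=0$. For a bounded function $\phi$ supported in $J$, it follows that
$$\E_{F^1}[w\,\phi(Z)]-\E_{\bar F}[w\,\phi(Z)]=\int_{(a,1]^{d-1}}w\int_0^1\big\{\phi(F^0+\delta W)f^0-\phi(u\Pi+\delta W)\big\}\rmd u\rmd y.$$
For small $h$, the conditions $y\in\operatorname{supp}\chi_j$ and $|z-c|\le h$ imply $z/\Pi(y)\in\operatorname{int}U_j$. By (iii), only $u\in U_1\cup U_2$ contributes, and both $F^0(y,\cdot)$ and $u\mapsto u\Pi(y)$ map $U_j$ onto $\Pi(y)U_j$. On $U_j$, substitute $z=F^0(y,u)$ in the first term and $z=u\Pi(y)$ in the second. By (ii), the difference equals
$$\sum_{j=1}^2\int w\chi_j\rmd y\ \int\phi(z+\delta W_j)B'(z)\rmd z.$$
With \eqref{moments}, we conclude that on $J$
\begin{equation}\label{exact}
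k^1=\bar k,\qquad V^1=\bar V+\frac{B'(\cdot-\delta)-B'}{\bar k}.
\end{equation}
The same computation with $\delta=0$ shows that $k^0$ and $V^0$ are those of the uniform law.

By Proposition~\ref{smooth}, $\|\bar k\|_\beta$, $\|\bar V\|_\beta$ and $1/\bar k$ are bounded uniformly in small $\delta$. Also,
$$\|B'(\cdot-\delta)-B'\|_\beta\le\delta\|B''\|_\beta\le C\eta\delta h^{s-1-\beta}=C\eta^2.$$
So $F^0$ and $F^1$ belong to the required subclass when $M\ge M_0$.

Since $\delta/h\le\eta\le1/2$, we have $B'(c-\delta)-B'(c)=-\eta\delta h^{s-1}=-\eta^2h^\beta$. By \eqref{rays} and the implicit function theorem, $\bar V(c)$ is a smooth function of $\delta$. Thus $\bar V(c)-V^0(c)=O(\delta)$, and $\delta=\eta h^{\beta+1-s}=o(h^\beta)$. Now \eqref{exact} gives $|V^1(c)-V^0(c)|\ge\eta^2h^\beta/C$ for large $n$, and the bound for two laws applies.\\

\emph{Case $\sigma>1/2$.} Here $h=n^{-1/(2\beta+1)}$ and the usual bump argument suffices. Let $b\in C_c^\infty(-1,1)$ have integral zero and equal $1$ near the origin. Put $f^0=1$ and
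$$f^1(y,u)=1+\eta h^\beta\,\Pi(y)\chi_1(y)\,b\big((u\Pi(y)-c)/h\big).$$
This is a density, with $\|f^1-1\|_\beta\le C\eta$ and $2n\,\KL(F^1,F^0)\le Cnh^{2\beta+1}=C$. By Proposition~\ref{smooth}, both laws are in the subclass.

The support of $f^1-1$ meets each line parallel to an axis in a set of length at most $Ch$. As $d\ge2$, both $F^1-F^0$ and its gradient are $O(h^{\beta+1})$. Hence, in \eqref{rays}, $x_c^1(\theta)-x_c^0(\theta)=O(h^{\beta+1})$, and the factor $b$ equals $1$ at $x_c^1(\theta)$. Under $\nu_c^0$, the variable $y$ has density $1/\Pi$ on $\{\Pi>c\}$. Therefore
$$\int w\rmd\nu_c^1=\int w\rmd\nu_c^0+\eta h^\beta\int w\chi_1\rmd y+O(h^{\beta+1}).$$
By \eqref{moments}, $V^1(c)-V^0(c)=\eta h^\beta/k^0(c)+O(h^{\beta+1})$. This completes the proof of Theorem~\ref{densities}.\\

For Theorem~\ref{main}, take the two laws of the first case with $d=2$. By Proposition~\ref{smooth} with $R=2$, they belong to $\mathcal P_2(\beta,s)$ when $M\ge M_0$. For $d>2$, repeat the second coordinate. This changes neither $Z$, nor $V$, nor $\varrho$ on the support, nor the information in the sample. The bound thus holds for all $d$ with the same constants. $\square$

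\subsection*{Proof of Theorem~\ref{uniform}}

\emph{Upper bounds.} Let $Z_i'=F(\X'_i)$ and
$$\Lambda^w(t)=\E[w(\X)1_{\{Z\ge t\}}],\qquad\tilde\Lambda_n^w(t)=\frac1n\sum_iw(\X_i')1_{\{Z'_i\ge t\}},\qquad S=\sup_t|\tilde\Lambda_n^w(t)-\Lambda^w(t)|.$$
Symmetrization, followed by Doob's inequality after ordering the $Z'_i$, gives $\E S\le Cn^{-1/2}$. By Lemma~\ref{tilt} and \textbf{A1},
$$\E|\Lambda_n^w(c)-\tilde\Lambda_n^w(c)|\le\int w(x)\,\mathbb P\big(|D(x)|\ge|F(x)-c|\big)P(\mathrm{d}x)\le3\int we^{-\sqrt n|F-c|}\rmd P\le\frac C{\sqrt n}.$$
Since $\Lambda^1\ge r/M$ on $I$, we have $|\CTE_n-\CTE|\le C\sum_w|\Lambda_n^w-\Lambda^w|$ there. This gives the upper bound in \eqref{u3}.

Let $\Delta=\max_i|\hat Z_i-Z'_i|$. Conditionally on the $\X_i'$, Hoeffding's inequality and a union bound give $\E\Delta\le C\sqrt{\log n/n}$. Lower orthants have VC dimension $d$, so $\E\Delta\le\E\sup_x|D(x)|\le C\sqrt{d/n}$ with $C$ absolute (Vershynin, 2018, Theorem 8.3.23). Hence $\E\Delta\le C\sqrt{d_n/n}$.

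Because $w\ge0$, we have $\tilde\Lambda_n^w(t+\Delta)\le\Lambda_n^w(t)\le\tilde\Lambda_n^w(t-\Delta)$. The function $\Lambda^w$ is bounded by $M$ and is $M$-Lipschitz on $J$. So, for all $t$ within distance $r/2$ of $I$,
$$|\Lambda_n^w(t)-\Lambda^w(t)|\le S+C\Delta.$$
This gives the upper bound in \eqref{u2}. Finally, at every level $t\in I$,
$$|T_n(w,\phi)-T(w,\phi)|=\frac1{h^2}\Big|\int\phi'\Big(\frac{z-t}h\Big)(\Lambda_n^w-\Lambda^w)(z)\rmd z\Big|\le\frac{C(S+\Delta)}h.$$
With \eqref{reduction} and the stated bandwidth, we get the upper bound in \eqref{u1}.\\

\emph{Lower bounds.} For \eqref{u3}, take $\X=(Y,\dots,Y)$, where $Y$ has density $1+\tau(2y-1)$ on $[0,1]$ and $\tau\in\{0,n^{-1/2}\}$. Then $k=1$ and $V$ is the quantile function of $Y$, which satisfies $V(t)-t=\tau V(t)(1-V(t))$. Both laws are in the class, $2n\,\KL$ is bounded, and the two values of $\CTE(c)$ differ by at least $n^{-1/2}/C$.

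Let $q$ be the largest even integer with $2q+2\le d$ and $q\le(\log n)/(\beta+1)$. If $q<128$, then $d_n$ is bounded, and \eqref{u1} and \eqref{u2} follow from Theorem~\ref{main} and \eqref{u3}. So assume $q\ge128$. Then $q\ge d_n/C$. By repeating a coordinate, we may suppose that $d=2q+2$.

Let $N=\lfloor e^{q/64}\rfloor$, so that $N\ge7$ and $\log N\ge q/128$. There are $\omega^1,\dots,\omega^N\in\{-1,1\}^q$ with $|\langle\omega^l,\omega^j\rangle|\le q/4$ for $l\ne j$. Indeed, for independent uniform vectors, a given pair fails with probability at most $2e^{-q/32}$.

Index the last $2q$ coordinates by the pairs $a=(i,\epsilon)$, with $1\le i\le q$ and $\epsilon=\pm1$, and let $e_a$ be the corresponding unit vectors. Put
$$S_0=\{(i,\epsilon):i\le q/2,\ \epsilon=\pm1\},\qquad S_j=\{(i,\omega_i^j):i\le q\}\quad(1\le j\le N).$$
Fix $p>0$ such that $J\subset(p,1-2p)$. For a small constant $\eta$, set
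$$\rho=\frac p{1-2p},\qquad\tau=\eta\sqrt{q/n},\qquad\delta=\frac{p\tau}2,\qquad h=\delta^{1/(\beta+1)}.$$
Since $N\le n^{1/(64(\beta+1))}$, we have $Nh\to0$ uniformly in $d$. So for large $n$ there are $c_1,\dots,c_N\in I$ at mutual distances at least $4h$. Let $b\in C_c^\infty(-1,1)$ satisfy $0\le b\le1$ and $b(\zeta)=\frac12+\zeta$ for $|\zeta|\le\frac14$. Put $b_j(z)=b((z-c_j)/h)$.

For $0\le l\le N$, with $\omega^0=0$, the law $P_l$ is the sum of three parts.
\begin{enumerate}
\item \emph{The bases}, of total mass $p$. For each $a=(i,\epsilon)$, the mass $\frac p{2q}(1+\tau\epsilon\omega_i^l)$ is spread uniformly over the points $t\one+3e_a$, $t\in[0,1]$.
\item \emph{The chain}, of mass $1-2p$. It consists of the points $(1+t)\one$, with measure $\mathrm{d}t$ on $[0,1-2p]$.
\item \emph{The probes}, of mass $p$. They are the points
$$(1+t)\one+(3-2t)e_1+3\sum_{a\in S_j}e_a,$$
with measure $\rho\rmd t$ on $[0,1-2p]$. Given $t$, the type is $j\ge1$ with probability $b_j(t+p/2)$, and $j=0$ otherwise.
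\end{enumerate}
The marginals have no atoms, so the distribution functions are continuous. Only the masses of the bases depend on $l$. Hence, for small $\eta$,
$$2n\,\KL(P_l,P_0)\le2np\tau^2=2p\eta^2q\le\tfrac14\log N.$$

Let us compute the levels. A point of a base has level at most $p$. The point $(1+t)\one$ dominates no base and no probe, so it has level $t$. The first two coordinates of a probe are $(4-t,1+t)$, so probes with different $t$ are incomparable. A probe of type $j$ dominates the chain up to $t$, the whole of each base $a\in S_j$, and no point of the other bases. Its level is therefore
$$t+\frac p2+\delta_{lj},\qquad\text{where }\delta_{lj}=\delta\,\langle\omega^l,\omega^j\rangle/q.$$
For $l\ge1$ we have $\delta_{l0}=0$, $\delta_{ll}=\delta$, and $|\delta_{lj}|\le\delta/4$ for $j\ne l$. With $\mu(z)=4+p/2-z$, it follows that for $z\in J$
\begin{align*}
k_l(z)&=1+\rho+\rho\sum_{j=1}^N\{b_j(z-\delta_{lj})-b_j(z)\},\\
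k_l(z)V_l(z)&=1+z+\rho\mu(z)+\rho\sum_{j=1}^N\{(\mu b_j)(z-\delta_{lj})-(\mu b_j)(z)\}.
\end{align*}
The terms of each sum have disjoint supports. So the derivative of order $m$ of each sum is $O(\delta h^{-1-m})=O(h^{\beta-m})$, and its norm $\|\cdot\|_\beta$ is bounded. As $Y\le4$ and $k_l\ge1$, we get $P_l\in\mathcal P_d(\beta)$ for $M\ge M_0$, with $M_0$ free of $d$.

Since $\delta/h=h^\beta\to0$, the same formulas give, uniformly in $l,j,d$,
\begin{align*}
V_l(c_j)-V_0(c_j)&=-\frac{\rho\,(\mu(c_j)-V_0(c_j))}{1+\rho}\,\frac{\delta_{lj}}h+o(h^\beta),\\
\CTE_l(c_j)-\CTE_0(c_j)&=\frac{\rho\,(\mu(c_j)-\CTE_0(c_j))}{2P_0(Z\ge c_j)}\,\delta_{lj}+o(\delta).
\end{align*}
For the second line, we used that $\Lambda^1(c_j)$ and $\Lambda^{x_1}(c_j)$ change by the integrals of $\rho b_j$ and $\rho\mu b_j$ from $c_j-\delta_{lj}$ to $c_j$.

Both leading coefficients are bounded away from zero. First, $\mu(z)-V_0(z)=(\mu(z)-1-z)/(1+\rho)\ge1/(1+\rho)$. Second, under $P_0$ the probes of level at least $c_j$ have $Y\le\mu(c_j)$, while the part of the chain above this level has mass at least $r$ and $Y\le2\le\mu(c_j)-1$. So $\mu(c_j)-\CTE_0(c_j)\ge r$.

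For distinct $l,l'\ge1$ we have $\delta_{ll}-\delta_{l'l}\ge3\delta/4$. Evaluating at $c_l$, we obtain
$$\sup_I|V_l-V_{l'}|\ge h^\beta/C,\qquad\sup_I|\CTE_l-\CTE_{l'}|\ge\delta/C.$$
Since $\delta\ge C^{-1}\sqrt{d_n/n}$, Fano's lemma gives \eqref{u1} and \eqref{u2}. $\square$

\subsection*{Proof of Proposition~\ref{vector}}

Only the lower bounds need an argument. For given $n$ and $d$, they use finitely many laws with bounded support. Each of these laws satisfies \textbf{A1}--\textbf{A3} for every coordinate, with some finite constant. For Theorem~\ref{main}, this follows from Proposition~\ref{smooth}, because the two bivariate densities are positive and $C^\infty$. For the other laws used in Theorem~\ref{uniform}, we have $s=0$, and the conditional mean of each coordinate is a smooth function on $J$, by the same computation as for $Y$.

Multiply coordinates $2,\dots,d$ by a common small $a>0$. This bijection preserves $Y$, $Z$, $\varrho$ and the Kullback--Leibler divergences. It multiplies by $a$ or $a^2$ each quantity in \textbf{A1}--\textbf{A3} that has one of these coordinates as a factor. For $a$ small enough, all the assumptions hold with constant $M$. $\square$

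\section*{References}
\begingroup\footnotesize
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barbe, P., Genest, C., Ghoudi, K. and R\'emillard, B. (1996). On Kendall's process. \emph{J. Multivariate Anal.} 58, 197--229.

Cousin, A. and Di Bernardino, E. (2013). On multivariate extensions of Value-at-Risk. \emph{J. Multivariate Anal.} 119, 32--46.

Cousin, A. and Di Bernardino, E. (2014). On multivariate extensions of Conditional-Tail-Expectation. \emph{Insurance Math. Econom.} 55, 272--282.

Di Bernardino, E. and Lalo\"e, T. (2012). Estimating level sets of a distribution function using a plug-in method: a multidimensional extension. arXiv:1202.2035.

Di Bernardino, E., Lalo\"e, T., Maume-Deschamps, V. and Prieur, C. (2013). Plug-in estimation of level sets in a non-compact setting with applications in multivariate risk theory. \emph{ESAIM Probab. Stat.} 17, 236--256 (preprint 2011).

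Di Bernardino, E. and Prieur, C. (2014). Estimation of multivariate conditional-tail-expectation using Kendall's process. \emph{J. Nonparametr. Stat.} 26, 241--267.

Embrechts, P. and Puccetti, G. (2006). Bounds for functions of multivariate risks. \emph{J. Multivariate Anal.} 97, 526--547.

Genest, C. and Rivest, L.-P. (2001). On the multivariate probability integral transformation. \emph{Statist. Probab. Lett.} 53, 391--399.

Hahn, J. and Ridder, G. (2013). Asymptotic variance of semiparametric estimators with generated regressors. \emph{Econometrica} 81, 315--340.

Mammen, E., Rothe, C. and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. \emph{Ann. Statist.} 40, 1132--1170.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. \emph{Ann. Statist.} 8, 1348--1360.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

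Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Y\'eo, D., Nadarajah, S. and Sawadogo, A. (2026). Explicit expressions for multidimensional Value-at-Risk under Archimedean copulas. arXiv:2602.01245.

\endgroup
\end{document}
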